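# THE PRICE OF OUTLIERS IN NONPARAMETRIC SCALE CURVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $Y=m(X)+\sigma(X)Z$ be observed at $n$ random points of $[0,1]^d$, and let a fraction $\varepsilon$ of the observations be outliers. The regression curve $m$ and the scale curve $\sigma$ have known Hölder smoothness $\alpha$ and $\beta$. The design density is bounded above and below. The law of $Z$ is unknown, subject to a condition on its characteristic function that admits normal and Cauchy errors. We determine the minimax rate for $\sigma$ at a point, up to a factor $n^{o(1)}$, for all $\alpha,\beta,d$ and $\varepsilon\le 1/2$, both in Huber's gross error model and under adversarial replacement. When $m$ is rough, the rate is not the sum of the outlier-free rate and the maximal asymptotic bias. A further term, which depends on $n$ and $\varepsilon$ jointly, can exceed both by a power of $n$. When it does and $\alpha\le1$, we find the exact order of the risk. It is a power of $\varepsilon/n$ under replacement, and the same power of $\varepsilon/(n\log n)$ in Huber's model.

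*AMS subject classifications.* 62G08, 62G35, 62C20.

*Key words and phrases.* Robust curve estimation, scale curve, gross error model, adversarial contamination, random design, optimal rate of convergence.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the location-scale model
$$Y=m(X)+\sigma(X)Z, \tag{1.1}$$
where $X\in[0,1]^d$ and $Z$ is independent of $X$ with unknown distribution $F_0$. Suppose that a fraction $\varepsilon$ of the sample has been spoiled. We ask how well the scale curve can still be estimated at a point $x_0$ when the regression curve is unknown as well.

Härdle and Tsybakov (1988) proposed to guard against outliers by estimating the two curves together, through local $M$-equations with bounded scores. For Lipschitz curves and uncontaminated sampling they proved asymptotic normality at the rate of Stone (1980). Robust scale estimates built on differences were studied later by Ghement, Ruiz and Zamar (2008) and by Boente, Ruiz and Zamar (2010). As far as we know, the loss of accuracy that outliers force on every estimate of the scale curve has not been determined.

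Two later developments suggest an answer. The first concerns the effect of a rough $m$ when $\varepsilon=0$, a question raised by Hall and Carroll (1989). On a regular grid an $\alpha$-smooth $m$ adds the term $n^{-2\alpha/d}$ to the error; see Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). A random design allows a faster rate, because it contains pairs of unusually close points [Robins, Li, Tchetgen and van der Vaart (2008); Shen, Gao, Witten and Han (2020)]. For constant variance and $\alpha>1$ the exponent was found by Aronow and Lopatto (2026), and the upper bound also by Dobriban, Mukherjee, Robins and Wang (2026).

The second is the minimax theory of Huber's (1964) model. Chen, Gao and Ren (2016, 2018) showed that the risk is at least of the order
$$\text{rate without outliers}\;+\;\text{maximal asymptotic bias}, \tag{1.2}$$
where the second term is a total variation modulus that does not depend on $n$. They also showed that (1.2) is attained in many problems. For results of this form on the regression curve, see Du, Wang, Balakrishnan, Ravikumar and Singh (2018) and Zhao and Wan (2024).

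For the scale curve (1.2) is not the answer. Under conditions (A1)–(A3) below, the rate has the additional term
$$\big(\varepsilon\, n^{-(\alpha\vee1)}\big)^{1/(1+D)},\qquad D=\frac d\beta+\frac d{2(\alpha\wedge1)} .$$
With this term included the rate is correct up to $n^{o(1)}$ (Theorems 1 and 2). Take, for example, a Lipschitz regression curve and a constant scale in dimension 8. The rate without outliers is $n^{-1/3}$, and (1.2) predicts that $n^{2/3}$ outliers are harmless. In fact the exponent deteriorates beyond $n^{1/3}$ outliers. The additional term is absent if outliers affect only the responses and occur independently of each other.

The reason is that accuracy beyond $n^{-2\alpha/d}$ comes from the close pairs alone, and these are a vanishing part of the sample. An adversary who sees the data can attack exactly these pairs. In Huber's model the outliers are drawn independently from a law fixed in advance, and they cannot be aimed at the sample. The main step of this paper shows that they can forge close pairs with nearly the same effect. For $\alpha\le1$, in the range where the new term dominates by a power of $n$, their handicap is exactly a factor $\log n$ in $\varepsilon$ (Theorem 3). The general equivalence of adaptive and oblivious adversaries due to Blanc and Valiant (2025) changes the sample size polynomially and does not give this. Terms that mix sample size and contamination are known in testing; see Canonne, Jain, Kamath and Li (2022), whose bounds also contain a logarithm, and Canonne, Hopkins, Li, Liu and Narayanan (2023).

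Several tools are borrowed. Our estimate applies the corrected pair differences of Aronow and Lopatto and of Dobriban et al. to the bounded responses $e^{itY}$. Characteristic functions were used for robust scale estimation by Markatou, Horowitz and Lenth (1995). The use of a random design density to match moments, and Lemma 2 for $\alpha>1$, are due to Aronow and Lopatto. The induction in Lemma 4 is Dobrushin's (1996), and the Chebyshev weights of Section 6 are modelled on Wu and Yang (2019). What we add is a path of priors along which independent outliers cancel the information in the close pairs.

Some questions remain. We do not determine the factor $n^{o(1)}$ outside the cases of Theorem 3. Our estimate adapts to $\varepsilon$ but uses $\alpha$ and $\beta$. For $\alpha>1$ the rate may be different if the design density is known to be smooth.

## 2. Minimax rates for the scale curve under contamination

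Let $\|g\|_\alpha$ be the Hölder norm. It bounds the derivatives of $g$ of order less than $\alpha$, and the Hölder constants, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest ones. Fix $x_0\in[0,1]^d$, $\alpha\in(0,\infty)$, $\beta\in(0,\infty]$ and $L\ge2$. The value $\beta=\infty$ means that $\sigma$ is constant, and then $d/\beta=0$.

- **(A1)** The density $f$ of $X$ satisfies $1/2\le f\le2$ on $[0,1]^d$.
- **(A2)** $\|m\|_\alpha\le L$, $\|\sigma\|_\beta\le L$ and $\sigma\ge1/L$.
- **(A3)** The characteristic function $\varphi$ of $F_0$ satisfies $(|\varphi(t)|^2-e^{-1})/(1-t)\ge c_0>0$ for $t\in[0,L^2]$, $t\neq1$. If $\beta<\infty$, then $\varphi$ has $\lceil\beta\rceil$ continuous derivatives bounded by $C_0$ on $[L^{-2},L^2]$.

The constants $c_0,C_0$ are such that the standard normal law satisfies (A3). For suitable constants, rescaled Student and stable laws satisfy it too. Condition (A3) implies $|\varphi(1)|^2=e^{-1}$, which fixes the unit of scale. Thus $\sigma(x)$ is the $M$-scale, with score $\chi(u)=e^{-1}-\cos u$, of the difference of two independent responses at $x$.

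Let $P$ be the law of $(X,Y)$ in (1.1), and let $0\le\varepsilon\le1/2$. We consider three kinds of contamination.

- *Huber's model.* The observations are independent with law $(1-\varepsilon)P+\varepsilon G$, where $G$ is any law on $[0,1]^d\times\mathbb R$.
- *Replacement.* An adversary inspects a sample from $P$ and replaces at most $n\varepsilon$ observations.
- *Response outliers.* The observations are independent and $X$ has density $f$. Given $X=x$, with probability $\varepsilon(x)$ the response comes from an arbitrary law $G_x$ instead of (1.1). Here $\int\varepsilon(x)f(x)\,dx\le\varepsilon$.

The corresponding minimax risks $\inf\sup E|\hat\sigma-\sigma(x_0)|$ under (A1)–(A3) are denoted by $R^{\rm Hub}$, $R^{\rm rep}$ and $R^{\rm resp}$. Put $\bar\alpha=\alpha\wedge1$, $D=d/\beta+d/(2\bar\alpha)$ and
$$r_1=n^{-1/(2+d/\beta)},\qquad r_2=n^{-(1+(\alpha\vee1))/(2+D)},$$
$$r_3=\varepsilon^{1/(1+d/\beta)},\qquad r_4=\big(\varepsilon n^{-(\alpha\vee1)}\big)^{1/(1+D)} .$$
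Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$ or $\varepsilon$.

**THEOREM 1.** *Assume (A1)–(A3). There is an estimate $\sigma_n$, which does not use $\varepsilon$, $f$ or $F_0$, such that*

(i) *$E|\sigma_n-\sigma(x_0)|\le C\max(r_1,r_2,r_3,r_4)$ in Huber's model and under replacement;*

(ii) *$E|\sigma_n-\sigma(x_0)|\le C\max(r_1,r_2,r_3)$ under response outliers.*

*If $F_0$ is symmetric, there is also such an estimate $m_n$ with $E|m_n-m(x_0)|\le C(n^{-\alpha/(2\alpha+d)}+\varepsilon^{\alpha/(\alpha+d)})$ in all three models.*

The bound for $m_n$ has the familiar form (1.2) and is included for comparison.

**THEOREM 2.** *For every $\delta>0$,*
$$\min(R^{\rm Hub},R^{\rm rep})\ge cn^{-\delta}\max(r_1,r_2,r_3,r_4),\qquad R^{\rm resp}\ge cn^{-\delta}\max(r_1,r_2,r_3).$$
*These bounds hold even if $F_0$ is known to be standard normal.*

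**THEOREM 3.** *Let $\alpha\le1$, so that $r_4=(\varepsilon/n)^{1/(1+D)}$. Then*

(i) *$R^{\rm rep}\asymp\max(r_1,r_2,r_3,r_4)$;*

(ii) *if $r_4\ge n^{\delta}\max(r_1,r_2,r_3)$ for some fixed $\delta>0$, then*
$$R^{\rm Hub}\asymp\Big(\frac{\varepsilon}{n\log n}\Big)^{1/(1+D)} .$$

The four terms have a common origin. The number of pairs that measure $\sigma(x_0)$ with bias $O(\tau)$ will turn out to be of order
$$N(\tau)=\min\big\{n\tau^{d/\beta},\;n^{1+(\alpha\vee1)}\tau^{D}\big\}.$$
Direct substitution gives
$$\frac1{\tau^2N(\tau)}=\Big(\frac{r_1}\tau\Big)^{2+d/\beta}\vee\Big(\frac{r_2}\tau\Big)^{2+D},\qquad
\frac{n\varepsilon}{\tau N(\tau)}=\Big(\frac{r_3}\tau\Big)^{1+d/\beta}\vee\Big(\frac{r_4}\tau\Big)^{1+D}. \tag{2.1}$$
The second entry in $N(\tau)$ is the minimum exactly when $\tau\le n^{-2\alpha/d}$. Hence
$$\begin{aligned}
r_2\ge r_1&\ \Longrightarrow\ r_2\le n^{-2\alpha/d}\ \text{ and }\ r_2^2N(r_2)=1,\\
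r_4\ge r_3>0&\ \Longrightarrow\ r_4\le n^{-2\alpha/d}\ \text{ and }\ r_4N(r_4)=n\varepsilon .
\end{aligned}\tag{2.2}$$
Comparing the four terms yields the following.

**COROLLARY 1.** *Let $\alpha<d/(4+2d/\beta)$. Then the range*
$$1/r_2<n\varepsilon<n^{1-(2\alpha/d)(1+d/\beta)}$$
*is nonempty. If $n\varepsilon$ is a fixed power of $n$ in this range, then $R^{\rm Hub}$ and $R^{\rm rep}$ equal $r_4n^{o(1)}$. They exceed $R^{\rm resp}$, the risk without outliers and the asymptotic bias $r_3$ by a positive power of $n$.*

## 3. Preliminary lemmas

**LEMMA 1.** *Let $B^\circ$ be a random symmetric matrix and $U^\circ$ a random vector of fixed dimension, whose entries have variance at most $\Sigma N$. Suppose that $|\theta|\le C$, $EB^\circ\succeq cNI$ and $|E(U^\circ-B^\circ\theta)|\le CN\tau$. Let $(B,U)$ differ from $(B^\circ,U^\circ)$ by at most $CM$, where $M$ is random. Then there are constants $c_1,C_1$ such that, for $\tau\le u\le1$,*
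$$P\{B\text{ is singular or }|B^{-1}U-\theta|>C_1u\}\le \frac{C\Sigma}{Nu^2}+P\{M>c_1Nu\}.$$

PROOF. By Chebyshev's inequality, outside an event of the stated probability $(B,U)$ is within $Cc_1Nu$ of $(EB^\circ,EU^\circ)$. For small $c_1$ this gives $\|B^{-1}\|\le C/N$ and $|U-B\theta|\le CNu$. □

From now on $w\ge0$ is a fixed $C^\infty$ function supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}w(u-z)^2=1$. In particular $w(0)=1$. The norm of a signed measure is its total variation.

**LEMMA 2.** *Fix $k\ge1$ and let $\Lambda\ge1$. There is a signed measure $\rho_k$ on tuples $(g,e_1,\dots,e_k)$ of real functions on $[-1,1]^d$, with $\|g\|_\alpha\le1$ and $|e_i|\le1$, such that $\|\rho_k\|\le C\Lambda^{2\bar\alpha}(1+\log\Lambda)^k$ and the following holds. The matrix*
$$\Theta_{ij}(u_1,\dots,u_k)=\int g(u_i)g(u_j)\,e_1(u_1)\cdots e_k(u_k)\,d\rho_k$$
*has entries bounded by 1, and it is the identity outside a set $E_k$ of Lebesgue measure at most $C\Lambda^{-d}(1+\log\Lambda)^k$.*

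PROOF. If $\alpha\le1$, take $e_i=1$ and $g(u)=c\Lambda^{-\alpha}\sum_z\pm w(\Lambda u-z)$ with independent random signs. Let $\rho_k$ be $c^{-2}\Lambda^{2\alpha}$ times the law of this tuple. Then $\Theta_{ii}=1$, and $\Theta_{ij}=0$ unless $|u_i-u_j|_\infty<2/\Lambda$.

Let $\alpha>1$. Choose a smooth $\psi\ge0$ supported in $\{1/2\le|v|\le2\}$ with $\sum_{l\in\mathbb Z}\psi(2^lv)=1$ for $v\ne0$. Put
$$g_j(v)=\prod_{i\ne j}\frac{(v-u_i)\cdot(u_j-u_i)}{|u_j-u_i|^2},\qquad
c_j=\sum_{(l_i):\,\sum l_i\le\log_2\Lambda}\ \prod_{i\ne j}\psi\big(2^{l_i}(u_j-u_i)\big).$$
The kernel $\sum_jc_jg_j(v)g_j(v')$, evaluated at the points $u_i$, gives the diagonal matrix with entries $c_j\in[0,1]$. We have $c_j=1$ unless $\prod_{i\neq j}|u_j-u_i|<2^k/\Lambda$. This exceptional set has the stated measure, because for fixed $u_j$ the variables $|u_j-u_i|^d$ have bounded densities on a bounded interval.

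It remains to represent the kernel. Since the $l_i$ are bounded below, $c_j$ has at most $C(1+\log\Lambda)^k$ nonzero terms. Each contributes to the kernel $\prod_i4^{l_i}\le\Lambda^2$ times a bounded number of expressions of the form
$$(\text{monomial in }v,v',u_1,\dots,u_k)\times\prod_{i\ne j}\kappa_i\big(2^{l_i}(u_j-u_i)\big).$$
Here each $\kappa_i$ is an entry of the smooth, compactly supported matrix $\psi(v)vv^T/|v|^4$. Insert the Fourier integrals of the $\kappa_i$ and separate real and imaginary parts. The kernel becomes a signed mixture, with the stated norm, of products $p(v)p'(v')\prod e_i(u_i)$, where $p,p'$ are monomials of degree less than $k$. The kernel is symmetric in $(v,v')$, so $p\otimes p'$ may be replaced by $\{(p+p')^{\otimes2}-(p-p')^{\otimes2}\}/4$. Rescaling $p\pm p'$ by a constant completes the proof. □

The finite signed measures on finite point configurations form a commutative Banach algebra. Its product $*$ is induced by superposition, and its unit $1$ is the point mass at the empty configuration. We identify a measure $\Delta$ on single points with a measure on one-point configurations. For $\Delta\ge0$ with total mass $|\Delta|$, the law of the Poisson process with intensity $\Delta$ is $e^{-|\Delta|}\exp(\Delta)$, where $\exp(\Delta)=\sum_k\Delta^{*k}/k!$.

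**LEMMA 3.** *Fix $1\le k\le K$ and $\delta_1>0$. There are weights $c_z$ on a finite subset of $[1,1+\delta_1]\times[0,\delta_1]^k$ such that, whenever $\|\Delta_i\|\le Ca$ and $a\le1$,*
$$\sum_zc_z\exp(z_0\Delta_0+z_1\Delta_1+\dots+z_k\Delta_k)=\Delta_1*\dots*\Delta_k+O(a^{K+1}).$$

PROOF. Choose the weights, on a grid, so that they extract the coefficient of the monomial $z_1\cdots z_k$ from every polynomial of degree at most $K$. Apply them to the exponential series. □

The last lemma turns signed corrections into probability measures. Consider finitely many *cells* $Q$, each adjacent to at most $3^d$ cells, itself included. A *state* $\omega$ assigns to each cell an element $\xi_Q$ of a finite set $\mathcal X$ and an unordered collection of at most $J$ *marks*. A cell with $J$ marks is called full. Under $\pi_0$ all these objects are independent, $\xi_Q$ is uniform, and the marks in $Q$ form a Poisson process with intensity $\mu_Q$, conditioned to have at most $J$ points. We assume $\|\mu_Q\|\le1$. For $0\le s\le1$ define
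$$\mathcal L_QG(\omega)=\int G(\omega+\lambda)\,\nu_Q(s,\omega,d\lambda)+\sum_{\xi'}c(\xi_Q,\xi')\,G(\omega^{Q,\xi'}).$$
Here $\omega+\lambda$ has the additional mark $\lambda$ in $Q$, and $\omega^{Q,\xi'}$ has $\xi_Q$ replaced by $\xi'$.

**LEMMA 4.** *There is $\eta=\eta(d)\in(0,1)$ with the following property. Suppose that*

1. *$\nu_Q$ has total mass zero and a density $t_Q(s,\omega,\lambda)$ with respect to $\mu_Q$, which is bounded by $\eta/J$, is continuous in $s$, and depends on $\omega$ only through the cells adjacent to $Q$;*
2. *$\sum_{\xi'}c(\xi,\xi')=0$ and $|c(\xi,\xi')|\le\eta/|\mathcal X|$.*

*Let $P_{s,\omega}$ be probability measures, continuously differentiable in $s$ with bounded derivative, and defined also when one cell has $J+1$ marks. Then there is a probability measure $\pi_1$ on states such that*
$$\Big\|\int P_{1,\omega}\,d\pi_1-\int P_{0,\omega}\,d\pi_0\Big\|\le\sup_{s,\omega}\Big\|\partial_sP_{s,\omega}+\sum_Q\mathcal L_QP_{s,\omega}\Big\|+\sum_Q\|\mu_Q\|^J. \tag{3.1}$$
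*Moreover, under both $\pi_0$ and $\pi_1$, every bounded function $\gamma\ge0$ of a mark satisfies*
$$E\sum_{\lambda\in\omega}\gamma(\lambda)\le2\sum_Q\int\gamma\,d\mu_Q . \tag{3.2}$$

PROOF. Let $\mathcal L'_Q$ be $\mathcal L_Q$ with the integral omitted when $Q$ is full. By the form of the Poisson law, its adjoint with respect to $\pi_0$ is
$$A_Q(s)F(\omega)=\sum_{\lambda\text{ in }Q}t_Q(s,\omega-\lambda,\lambda)F(\omega-\lambda)+\sum_{\xi'}c(\xi',\xi_Q)F(\omega^{Q,\xi'}).$$
This operator has norm at most $2\eta$ on bounded functions. The solution of $\partial_sF_s=\sum_QA_Q(s)F_s$ with initial value 1 is
$$F_s=\sum_{j\ge0}\ \sum_{Q_1,\dots,Q_j}\ \int_{s>s_1>\dots>s_j>0}A_{Q_1}(s_1)\cdots A_{Q_j}(s_j)1\ ds_1\cdots ds_j .$$

We show that $F_s>0$. Let $W(S)$ be the sum of the terms with $\{Q_1,\dots,Q_j\}=S$. Then $|W(S)|\le(e^{2\eta}-1)^{|S|}$, and each term of $W(S)$ depends only on the cells adjacent to $S$. The operator $A_Q$ commutes with multiplication by functions that do not depend on the cell $Q$. Summing over interleavings therefore gives $W(S\cup S')=W(S)W(S')$ whenever no cell of $S$ is adjacent to a cell of $S'$.

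Fix $s$ and $\omega$, and put $\Phi(\mathcal A)=\sum_{S\subset\mathcal A}W(S)$ for a set of cells $\mathcal A$. For $Q\in\mathcal A$, separating the component of $S$ that contains $Q$ gives
$$\Phi(\mathcal A)=\Phi(\mathcal A\setminus Q)+\sum_{S\ni Q,\ S\subset\mathcal A\text{ connected}}W(S)\,\Phi(\mathcal A\setminus S^+),$$
where $S^+$ is the set of cells adjacent to $S$. We claim that $\Phi(\mathcal A)\ge\Phi(\mathcal A\setminus Q)/2>0$. By induction on $|\mathcal A|$,
$$0<\Phi(\mathcal A\setminus S^+)\le2^{3^d|S|}\Phi(\mathcal A\setminus Q).$$
At most $9^{dj}$ connected sets of size $j$ contain $Q$. The claim follows if $9^d2^{3^d}(e^{2\eta}-1)\le1/3$. Taking all cells for $\mathcal A$ gives $F_s>0$.

The measures $\pi_s=F_s\pi_0$ satisfy
$$\partial_s\int G\,d\pi_s=\sum_Q\int\mathcal L'_QG\,d\pi_s .$$
If $G$ depends only on the numbers of marks, then $\mathcal L'_QG=0$. So $\pi_s$ is a probability measure, and $Q$ is full with probability at most $\|\mu_Q\|^J$. Differentiating $\int P_{s,\omega}\,d\pi_s$ now gives (3.1). Finally, $G=\sum_\lambda\gamma(\lambda)$ has mean at most $\sum_Q\int\gamma\,d\mu_Q$ under $\pi_0$, and $|\mathcal L'_QG|\le\int\gamma\,d\mu_Q$. This gives (3.2). □

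## 4. Proof of Theorem 1

Let $r$ be the maximum in (i) or (ii), according to the model. Fix $t\in[1/L,L]$ and put
$$\zeta(x)=E(e^{itY}\mid X=x)=e^{itm(x)}\varphi(t\sigma(x)),\qquad v(x)=|\zeta(x)|^2=|\varphi(t\sigma(x))|^2 .$$
By (A2) and (A3), $\|\zeta\|_{\alpha\wedge\beta}\le C$ and $\|v\|_\beta\le C$. We first estimate $v(x_0)$.

We use the first $n'$ observations, where $n'$ is an independent Poisson variable with mean $n/2$. The event $n'>n$ has probability at most $e^{-cn}$, which is negligible in all bounds below. We may therefore treat the uncontaminated sample as a Poisson process. Averaging the final estimate over $n'$ removes the randomization without increasing the risk.

*An estimate with prescribed accuracy.* For $\tau\in[r_1,1]$ put
$$H=\tau^{1/\beta},\qquad \ell=n^{-1/d},\qquad\Lambda=\big\lceil(\ell^{2\alpha}/\tau)^{1/(2\bar\alpha)}\big\rceil,\qquad N=nH^d\Lambda^{-d}\asymp N(\tau).$$
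Note that $H/\ell\to\infty$. Take a cube of side $H$ in $[0,1]^d$ that contains $x_0$, and call it the window. Let $q(x)$ be the vector of monomials in $(x-x_0)/H$ of degree less than $\beta$, with $q=1$ if $\beta=\infty$. On the window, $v(x)=q(x)^T\theta+O(\tau)$, where $\theta$ is bounded and has first coordinate $v(x_0)$.

Divide the window into equal cubic cells with side between $\ell$ and $2\ell$, and rescale each cell to $[0,1]^d$. In $(0,1/2)^d$ fix small disjoint boxes around the points of a product grid of size $k_0=\lceil\alpha\rceil^d$. Interpolate by polynomials of degree less than $\alpha$ in each variable at one point from each box. If the boxes are small enough, the Lagrange polynomials $l_i$ exist and have uniformly bounded coefficients. Divide $[1/2,1]^d$ into $\Lambda^d$ equal cubes.

Call a cell *usable* if it contains exactly $k_0+2$ design points: one in each box, and two, $u'$ and $u''$, in the same small cube. By (A1) this has probability of order $\Lambda^{-d}$. In a usable cell give $u'$ and $u''$ the coefficients $1$ and $-1$, and give the point in box $i$ the coefficient $l_i(u'')-l_i(u')=O(1/\Lambda)$. These coefficients $c_i$ annihilate polynomials of degree less than $\alpha$. Subtracting a Taylor polynomial from $\zeta$, we get
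$$\Big|\sum c_i\zeta(X_i)\Big|^2\le C\ell^{2(\alpha\wedge\beta)}\Lambda^{-2(\alpha\wedge\beta\wedge1)}\le C\tau .$$
The last step uses the choice of $\Lambda$ if $\alpha\le\beta$, and $\ell\le H$ otherwise.

For a usable cell $Q$ define the bounded quantities
$$T_Q=1-\frac{|\sum c_ie^{itY_i}|^2}{\sum c_i^2},\qquad q_Q=\frac{\sum c_i^2q(X_i)}{\sum c_i^2}.$$
The conditional variance of $e^{itY}$ is $1-v(X)$. Without outliers we thus have, given the design,
$$ET_Q=\frac{\sum c_i^2v(X_i)-|\sum c_i\zeta(X_i)|^2}{\sum c_i^2}=q_Q^T\theta+O(\tau).$$
Let $B=\sum q_Qq_Q^T$ and $U=\sum q_QT_Q$, summed over the usable cells. Let $\hat v_\tau$ be the first coordinate of $B^{-1}U$, or 0 if $B$ is singular.

Let $B^\circ,U^\circ$ be the same sums for the uncontaminated sample. The cells contribute independently, so the variances are $O(N)$, and $|E(U^\circ-B^\circ\theta)|\le CN\tau$. The vector $q_Q$ is within $O(\ell/H)$ of the value of $q$ at the centre of $Q$. A Riemann sum therefore shows that $EB^\circ\succeq cNI$.

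*The effect of outliers.* Each outlier changes the contributions of at most two cells, by a bounded amount. In Lemma 1 we can take $M=2n\varepsilon$ under replacement. In Huber's model, couple the sample with an uncontaminated one and let $M$ be twice the binomial number of outliers.

Under response outliers let $M$ be the number of usable cells that contain an outlier. This is a sum of independent indicators. Given a design point at $x$, its cell is usable with probability at most $C\Lambda^{-d}$. Hence $EM\le Cn\varepsilon\Lambda^{-d}=CN\varepsilon\tau^{-d/\beta}$.

In all three cases $\operatorname{var}M\le2EM$. By (2.1) and the last bound, $EM\le c_1N\tau/2$ when $\tau\ge Cr$. Lemma 1 and Chebyshev's inequality give
$$P\{|\hat v_\tau-v(x_0)|>C_1\tau\}\le\frac C{N\tau^2}\le C(r/\tau)^2,\qquad Cr\le\tau\le1 . \tag{4.1}$$

*Choice of $\tau$.* Go through $\tau=1,1/2,1/4,\dots$ down to $r_1$, intersecting the intervals $[\hat v_\tau-C_1\tau,\hat v_\tau+C_1\tau]$. Let $\hat v$ be the midpoint of the last nonempty intersection, truncated to $[0,1]$. If all intervals down to level $\tau$ contain $v(x_0)$, then $|\hat v-v(x_0)|\le2C_1\tau$. Summing (4.1) over these levels yields
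$$P\{|\hat v-v(x_0)|\ge u\}\le C(r/u)^2,\qquad u>0, \tag{4.2}$$
uniformly in $t$.

*The two curves.* Write $\hat v(t)$ to show the dependence on $t$, and define
$$\frac1{\sigma_n}=\frac1L+\int_{1/L}^LI\{\hat v(t)>e^{-1}\}\,dt . \tag{4.3}$$
By (A3), the same formula with $|\varphi(t\sigma(x_0))|^2$ in place of $\hat v(t)$ gives $t_0=1/\sigma(x_0)$. The two indicators can differ only if the error of $\hat v(t)$ is at least $c|t-t_0|$. So (4.2) gives
$$E|1/\sigma_n-t_0|\le\int\min\{1,Cr^2(t-t_0)^{-2}\}\,dt\le Cr .$$
Both $\sigma_n$ and $\sigma(x_0)$ lie in $[1/L,L]$, and (i) and (ii) follow.

If $F_0$ is symmetric, then $\varphi$ is real and at least $e^{-1/2}$ on $[0,1]$. The function $\vartheta=\tan(m/L)$ satisfies $\|\vartheta\|_\alpha\le C$ and
$$E\{\sin(Y/L)-\vartheta(X)\cos(Y/L)\mid X\}=0,\qquad E\{\cos(Y/L)\mid X\}\ge c .$$
Take $H=\tau^{1/\alpha}$, $N=nH^d$ and monomials of degree less than $\alpha$. Apply Lemma 1 to $B=\sum q(X_i)q(X_i)^T\cos(Y_i/L)$ and $U=\sum q(X_i)\sin(Y_i/L)$, summed over the window, with $M$ the number of outliers. This gives (4.1) for $\vartheta(x_0)$ with $r=n^{-\alpha/(2\alpha+d)}+\varepsilon^{\alpha/(\alpha+d)}$. Intersect the intervals down to $\tau=n^{-\alpha/(2\alpha+d)}$, truncate to $[-\tan1,\tan1]$, and put $m_n=L\arctan\hat\vartheta$. □

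## 5. Proof of Theorem 2

The errors are now standard normal, and $p_V$ denotes the $N(0,V)$ density. Given $r\le1$ and $\tau\le cr$, put
$$H=r^{1/\beta},\qquad b(x)=w((x-x_0)/H),\qquad V_s=1+s\tau b^2,\quad 0\le s\le1, \tag{5.1}$$
with $b=1$ if $\beta=\infty$. The curves $\sqrt{V_s}$ satisfy (A2).

We shall show, for suitable $\tau$, that every estimate errs by at least $\tau/5$ with probability at least $1/3$ somewhere in the model. Such a statement for Huber's model at level $\varepsilon/10$ implies a lower bound of order $\tau$ for $R^{\rm rep}$ at level $\varepsilon$. Indeed, the number of outliers then exceeds $n\varepsilon$ with probability at most $1/10$. So replacement needs no separate treatment.

*The terms $r_1$ and $r_3$.* Take $f=1$, $m=0$ and $\tau=cr$. The laws with variances $V_0$ and $V_1$ have squared Hellinger distance at most $C\tau^2H^d$. This gives the bound $cr_1$ without outliers. Their total variation distance $t$ is at most $C\tau H^d$, which is less than $\varepsilon$ if $r=r_3$. Two densities at distance $t$ can both be contaminated, at level $t/(1+t)$, into their normalized maximum. Applying this to the joint densities, or to the conditional densities at each $x$, gives the bound $cr_3$ in Huber's model and under response outliers.

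*The remaining cases.* It suffices to treat

- Case A: $r=r_2\ge r_1$, with no outliers;
- Case B: $r=r_4\ge\max(r_1,r_3)$, in Huber's model.

Fix a small $\kappa\in(0,1)$ and an integer $K\ge3/\kappa$. Define
$$a=n^{-\kappa},\qquad n\ell^d=a,\qquad\Lambda^{2\bar\alpha}=n^{-2\alpha/d}/r,\qquad\tau=a^{2+2\alpha/d}\,r .$$
Since $\kappa$ is arbitrary, a lower bound of order $\tau$ proves the theorem. By (2.2) and $r\ge r_1$ we have $1\le\Lambda\le n^C$ and $\ell\le H$. Moreover
$$\tau\ell^{-2\alpha}\Lambda^{2\bar\alpha}=a^2,\qquad nH^d\Lambda^{-d}=N(r). \tag{5.2}$$

*States.* The cells are the cubes $Q=\ell(z+(-1,1)^d)$, $z\in\mathbb Z^d$, that meet $\{b\neq0\}\cap[0,1]^d$. Two cells are adjacent if they intersect. There are at most $CnH^d/a\le Cn^2$ cells. In $Q$ we use the coordinate $u=x/\ell-z$ and put $b_Q(x)=b(x)w(u)$, so that $\sum_Qb_Q^2=b^2$.

We apply Lemma 4 with $J=K$ and $\mathcal X$ a single point. A mark in $Q$ is a triple $\lambda=(f_\lambda,m_\lambda,\Gamma_\lambda)$, where

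- $f_\lambda=1$ outside $Q$ and $|f_\lambda-1|\le(K+1)\delta_1$;
- $m_\lambda=0$ outside $Q$ and $\|m_\lambda\|_\alpha\le C\delta_1$;
- $\Gamma_\lambda$ is a nonnegative measure on $[0,1]^d\times\mathbb R$ of mass at most $a$.

All marks used below are indexed by finitely many real parameters. A state defines $f_\omega=\prod f_\lambda$, $m_\omega=\sum m_\lambda$ and $\Gamma_\omega=\sum\Gamma_\lambda$. Fix $\delta_1\le1/K$ so small that always $3/4\le f_\omega\le4/3$ and $\|m_\omega\|_\alpha\le L$. Let $P_{s,\omega}$ be the law of the Poisson process on $[0,1]^d\times\mathbb R$ with intensity $\Xi+\Gamma_\omega$, where
$$\Xi(dx,dy)=4nf_\omega(x)\,p_{V_s(x)}(y-m_\omega(x))\,dx\,dy . \tag{5.3}$$

This process has at least $n$ points with probability tending to 1, and $n$ of them chosen at random are a sample from the normalized intensity. If $|\Gamma_\omega|\le n\varepsilon$, this is a sample from Huber's model, with (A1)–(A3) satisfied and $\sigma(x_0)=\sqrt{1+s\tau}$. By the usual reduction to testing, it suffices to prove that the right side of (3.1) tends to 0, and that $|\Gamma_\omega|\le n\varepsilon$ with probability at least $0.99$ under $\pi_0$ and $\pi_1$.

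By the heat equation $\partial_Vp_V=p_V''/2$,
$$\partial_sP_{s,\omega}=\sum_Q\dot\Xi_Q*P_{s,\omega},\qquad\dot\Xi_Q=\frac\tau2\,b_Q^2\,\frac{p''_{V_s}}{p_{V_s}}(y-m_\omega)\ \Xi .$$
We construct $\nu_Q$ to cancel the term belonging to $Q$.

Fix $s,\omega,Q$, and let $\Delta$ be the restriction of $\Xi$ to $x\in Q$. Then $|\Delta|\le Ca$ and $P_{s,\omega}=e^{-|\Delta|}\exp(\Delta)*P'$, where $P'$ is the Poisson law of the remaining intensity, including all of $\Gamma_\omega$. A new mark $\lambda$ in $Q$ leaves $P'$ unchanged. It replaces $\Delta$ by a measure $\Delta_\lambda$, obtained by multiplying by $f_\lambda$, shifting $y$ by $m_\lambda(x)$ and adding $\Gamma_\lambda$. Below, a measure on ordered $k$-tuples stands for its image on configurations.

*Marks that change the design and the regression curve.* Let $1\le k\le K$, and let $(g,e_1,\dots,e_k)$ be as in Lemma 2. For $|\theta|\le\delta_1$, let $\Delta^\theta$ be $\Delta$ with $y$ shifted by $\theta\ell^\alpha b_Q(x)g(u)$. Apply Lemma 3 with $\Delta_0=\Delta^\theta$ and $\Delta_i=e_i\Delta^\theta$. Each measure in the exponent is then $\Delta_\lambda$ for the mark
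$$f_\lambda=z_0+\sum z_ie_i\ \text{ on }Q,\qquad m_\lambda=\theta\ell^\alpha b_Qg,\qquad\Gamma_\lambda=0 .$$
A fixed combination of the $\exp(\Delta_\lambda)$ thus equals $(e_1\Delta^\theta)*\dots*(e_k\Delta^\theta)+O(a^{K+1})$.

The $j$th derivative of this product in $\theta$ has norm $O(\ell^{\alpha j})$. A difference formula of high enough fixed order therefore gives its second derivative at $\theta=0$ with error $O(a^K)$. That derivative is
$$\ell^{2\alpha}\sum_{i,j}b_Q(x_i)b_Q(x_j)\,g(u_i)g(u_j)\,e_1(u_1)\cdots e_k(u_k)\,\Psi_{ij}\ \Delta^{\otimes k},$$
where
$$\Psi_{ij}=\frac{y_i-m_\omega(x_i)}{V_s(x_i)}\,\frac{y_j-m_\omega(x_j)}{V_s(x_j)}-\frac{I(i=j)}{V_s(x_i)} .$$
Integrate against $-\tau\ell^{-2\alpha}\rho_k/(2\,k!)$ and sum over $k\le K$. This defines a signed measure $\nu'$ on marks that does not depend on $(s,\omega)$. By (5.2), $\|\nu'\|\le Ca^2(\log n)^K$.

On the other hand,
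$$\dot\Xi_Q*\exp(\Delta)=\sum_k\frac\tau2\sum_ib_Q(x_i)^2\Psi_{ii}\,\frac{\Delta^{\otimes k}}{k!},$$
and the terms with $k>K$ are $O(a^K)$. Hence
$$\dot\Xi_Q*\exp(\Delta)+\int\exp(\Delta_\lambda)\,\nu'(d\lambda)=\sum_{k=1}^KS_k\frac{\Delta^{\otimes k}}{k!}+O(a^K), \tag{5.4}$$
where
$$S_k=\frac\tau2\sum_{i,j}b_Q(x_i)b_Q(x_j)\{I(i=j)-\Theta_{ij}(u)\}\Psi_{ij}.$$
The function $S_k$ vanishes unless $u\in E_k$. It is bounded by $C\tau(1+|y|^2)$, and it has mean zero given $x_1,\dots,x_k$. It is the information left in configurations with close points.

*Marks that add outliers.* In Case B we cancel this remainder as well. For points $o_i=(x_i,y_i)$ apply Lemma 3 with $\Delta_0=\Delta$ and $\Delta_i=a\delta_{o_i}$. The corresponding marks are
$$f_\lambda=z_0\ \text{ on }Q,\qquad m_\lambda=0,\qquad\Gamma_\lambda=a\sum z_i\delta_{o_i}.$$
The resulting combination of the $\exp(\Delta_\lambda)$ is $a^k$ times the point mass at the configuration $\{o_1,\dots,o_k\}$, up to $O(a^{K+1})$. Integrate against $-a^{-k}S_k\Delta^{\otimes k}/k!$ and sum over $k\le K$. This defines a signed measure $\nu''$, and
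$$\dot\Xi_Q*\exp(\Delta)+\int\exp(\Delta_\lambda)\,(\nu'+\nu'')(d\lambda)=O(a^K). \tag{5.5}$$
The measure $\nu''$ depends on $(s,\omega)$, but uniformly
$$a^{-k}|S_k|\,\Delta^{\otimes k}\le C\tau\,I(u\in E_k)\,e^{-|y|^2/4}\,du\,dy .$$
So $|\nu''|$ is dominated by a fixed measure of mass at most $C\tau\Lambda^{-d}(\log n)^K$.

*Conclusion.* Let $\nu_Q$ be $\nu'$ in Case A and $\nu'+\nu''$ in Case B, multiplied by the bounded factor $e^{|\Delta_\lambda|-|\Delta|}$. Multiplying (5.4) or (5.5) by $e^{-|\Delta|}P'$ gives
$$\dot\Xi_Q*P_{s,\omega}+\int P_{s,\omega+\lambda}\,\nu_Q(d\lambda)=S_QP_{s,\omega}+O(a^K). \tag{5.6}$$
In Case B, $S_Q=0$. In Case A, $S_Q$ is the symmetrization of $S_k$ if $Q$ contains $k$ points with $1\le k\le K$, and is zero otherwise. Taking total masses in (5.6) shows that $\nu_Q$ has total mass $O(a^K)$. We subtract this mass at the neutral mark $(1,0,0)$, which preserves (5.6).

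Now $\nu_Q$ has total mass zero and depends on $(s,\omega)$ only through $\Delta$. The hypotheses of Lemma 4 hold with a fixed measure $\mu_Q$ for which
$$\|\mu_Q\|\le Ca^2(\log n)^K\le a,\qquad\mu_Q\{\Gamma_\lambda\ne0\}\le C\tau\Lambda^{-d}(\log n)^K .$$
The right side of (3.1) is at most $\sup E|\sum_QS_Q|+Cn^2a^K$, and $n^2a^K\le1/n$.

In Case A there are no outliers. The $S_Q$ have mean zero and are independent for nonadjacent cells, and $ES_Q^2\le C\tau^2a\Lambda^{-d}(\log n)^K$. By (5.2) and (2.2),
$$E\Big(\sum_QS_Q\Big)^2\le C\tau^2N(r)(\log n)^K\le Ca^4(\log n)^K\to0 .$$
In Case B, (3.2), (5.2) and (2.2) give, under both priors,
$$E|\Gamma_\omega|\le C\tau N(r)(\log n)^K\le Ca^2(\log n)^K\,n\varepsilon=o(n\varepsilon).$$
Markov's inequality completes the proof. □

## 6. Proof of Theorem 3

If $r_1\le r\le n^{-2\alpha/d}$, then $2\alpha<\beta$. By (2.2) this holds in all cases considered below. In particular the small scale $h$ will satisfy $h/H\to0$.

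*Part (i).* The upper bound is Theorem 1, and Section 5 gave the lower bounds $cr_1$ and $cr_3$. So let the maximum $r$ be $r_2$ or $r_4$. Then $N(r)=n^2r^D$. Use (5.1) with $h=c_2r^{1/(2\alpha)}$ and $\tau=c_3h^{2\alpha}$. By (2.2), $nh^d\le c_2^d$.

Take $f=1$ and compare the hypothesis $m=0$, $\sigma^2=V_1$ with the mixture
$$\sigma=1,\qquad m(x)=\sqrt\tau\,b(x)\sum_z\xi_zw(x/h-z).$$
As in Wang et al. (2008), the $\xi_z$ are independent and bounded, and have the moments of $N(0,1)$ up to a large fixed order. Condition (A2) holds for small $c_3$. Since $\sum w^2=1$, the variable $m(x)$ has the moments of $N(0,\tau b(x)^2)$ up to the same order. As $\tau\le n^{-2\alpha/d}$, Taylor's formula shows that the two conditional laws of a single response differ by at most $n^{-2}$ in total variation.

Join two design points in the support of $b$ if their sup-distance is at most $2h$. Given the design, different components have independent responses under both hypotheses. Counting spanning trees shows that the expected number of components of size $k$ is at most $CnH^d(Cnh^d)^{k-1}$.

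On a component of size $k$, both laws have $\chi^2$-divergence at most $C^k\tau^2$ from $N(0,I_k)$. For the first this is a direct computation. For the mixture the divergence is $Ee^{\langle m,m'\rangle}-1$, where $m,m'$ are independent copies of the mean vector, $E\langle m,m'\rangle=0$ and $|\langle m,m'\rangle|\le Ck\tau$. The two laws therefore have squared Hellinger distance at most $C^k\tau^2$ and total variation distance at most $C^k\tau$.

For small $c_2$ we can sum over $k\ge2$. If $r=r_2$, these components contribute an expected squared Hellinger distance of at most $Cc_2^dr^2N(r)=Cc_2^d$. If $r=r_4$, maximal couplings on these components differ on average in at most $Cc_2^drN(r)=Cc_2^dn\varepsilon$ responses. The adversary can then turn one sample into the other with probability at least $0.9$. Isolated points add at most $1/n$ to the total variation. In both cases $R^{\rm rep}\ge c\tau\ge cr$.

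*Part (ii), upper bound.* Put
$$r=\Big(\frac\varepsilon{n\log n}\Big)^{1/(1+D)},\qquad H=r^{1/\beta},\qquad h=r^{1/(2\alpha)},\qquad a=nh^d,\qquad N=n^2H^dh^d .$$
The assumption gives
$$a\le(r_3/r_4)^{1+d/\beta}\le n^{-\delta},\qquad r^2N\ge n^\delta,\qquad n\varepsilon=rN\log n . \tag{6.1}$$
Let $K$ be an odd integer close to $c_2\log n$, let $T_K$ be the Chebyshev polynomial, and define $g(0),\dots,g(K-1)$ by
$$W(x)=\frac{4e^{-x}}{Kx}\,T_K\Big(\sqrt{\frac{x}{4K}}\Big)^2=e^{-x}\sum_{j<K}g(j)\frac{x^j}{j!}.$$
Put $g(j)=0$ for other $j$. We have $|T_K(y)|=|\sin(K\arcsin y)|$ on $[0,1]$, and $T_K(y)\le(2y)^K$ for $y\ge1$. Together with $(x/K)^K\le e^x$, this gives
$$0\le W\le1,\qquad xW(x)\le4/K,\qquad W(x)\ge1/2\ \text{ for }x\le c/K .$$
The coefficients of $T_K^2$ are at most $6^K$ in modulus, and so $|g(j)|\le6^K$.

Use the Poisson sample and the notation $\zeta,v,q,\theta$ of Section 4. Divide the window into cells with side between $h$ and $2h$. Let $k_Q$ be the number of observations in $Q$, and put $q_{ij}=\{q(X_i)+q(X_j)\}/2$. Define
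$$B=\sum_Qg(k_Q-2)\sum_{i\ne j\text{ in }Q}q_{ij}q_{ij}^T,\qquad U=\sum_Qg(k_Q-2)\sum_{i\ne j\text{ in }Q}q_{ij}\cos t(Y_i-Y_j).$$

In Huber's model the contaminated sample is itself a Poisson process. Its intensity in $Q$ has a clean part of mass $a_Q\asymp a$ and an outlying part of mass $u_Q$, where $\sum u_Q\le n\varepsilon$. The mean contribution of $Q$ is $W(a_Q+u_Q)$ times the double integral of the summand against this intensity. For two clean observations in $Q$, given the design,
$$E\cos t(Y_i-Y_j)=\tfrac12\{v(X_i)+v(X_j)-|\zeta(X_i)-\zeta(X_j)|^2\}=q_{ij}^T\theta+O(r).$$
Therefore
$$|E(U-B\theta)|\le C\sum_QW(a_Q+u_Q)\{ra_Q^2+u_Q(a_Q+u_Q)\}\le CrN+Cn\varepsilon/K\le CrN .$$

At most $CKn\varepsilon$ cells have $W(a_Q+u_Q)<1/2$, and by (6.1) they are a vanishing fraction of all cells. Since $W\ge0$, it follows that $EB\succeq cNI$. The variances are at most $C^K\sum_Q(a_Q^2+u_Q)\le n^\delta N$ if $c_2$ is small. Lemma 1 with $M=0$ and $\Sigma=n^\delta$ now gives (4.2) for the first coordinate of $B^{-1}U$, truncated to $[0,1]$. The estimate (4.3) then has risk at most $Cr$.

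*Part (ii), lower bound.* Keep $r,H,h,a$, and put $\tau=c_3r=c_3h^{2\alpha}$. We use (5.1), (5.3) and the cells of Section 5 with $\ell=h$. Now $f_\omega=1$ and
$$m_\omega=h^\alpha\sum_Q\xi_Qb_Q .$$
Here $\xi_Q$ belongs to a fixed set $\mathcal X$ of more than $d/\alpha+2$ points, close enough to 0 for (A2) to hold. A mark consists of a finite measure $\Gamma_\lambda\ge0$ alone, with no restriction to mass $a$. Fix $J>d/\alpha$.

Let $c(\xi,\cdot)$ be $-\tau h^{-2\alpha}/2$ times the weights that give the second derivative at $\xi$ of the interpolating polynomial on $\mathcal X$. Hypothesis 2 of Lemma 4 holds for small $c_3$. With $\partial=\partial/\partial\xi_Q$, we have $\|\partial^jP_{s,\omega}\|=O(h^{\alpha j})$ and $\partial^2P_{s,\omega}=(\partial^2\Xi+\partial\Xi*\partial\Xi)*P_{s,\omega}$. Hence
$$\dot\Xi_Q*P_{s,\omega}+\sum_{\xi'}c(\xi_Q,\xi')P_{s,\omega^{Q,\xi'}}=-\frac\tau2\,\Delta'*\Delta'*P_{s,\omega}+o(h^d), \tag{6.2}$$
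where $\Delta'=h^{-\alpha}\partial\Xi$. This measure has total mass zero and density at most $Cn\,I(x\in Q)e^{-y^2/4}$ in modulus.

We cancel the right side of (6.2) with outliers. Let $K=\lceil C_2\log n\rceil$, with $C_2$ so large that $K^2e^{-K}=o(h^d)$. By Markov's inequality for polynomials, every $p$ of degree at most $K$ satisfies $\sup|p'|\le60K\sup|p|$ on $[0,K/30]$. Its supremum there is thus at most twice its supremum on $\mathcal I=[1/(120K),K/30]$. Apply this to $p(u)=\{F(u)-F(0)\}/u$. By the Hahn–Banach theorem there is a signed measure $\varpi$ on $\mathcal I$ with $\|\varpi\|\le240K$ such that
$$F''(0)=\int\frac{F(u)-F(0)}u\,\varpi(du) \tag{6.3}$$
for all polynomials $F$ of degree at most $K$.

Let $\gamma\ge0$ be a measure of mass at most 2. Then $F(u)=\exp\{u(\gamma-|\gamma|)\}$ is the Poisson law with intensity $u\gamma$. On $[0,K/30]$ it differs from its Taylor polynomial of degree $K$ by $O((4e/30)^K)=O(e^{-K})$. So (6.3) holds for it with error $O(K^2e^{-K})$, and $F''(0)=(\gamma-|\gamma|)^{*2}$.

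Since $\Delta'$ has mass zero,
$$\Delta'*\Delta'=\frac12\iint\big\{(\delta_o+\delta_{o'}-2)^{*2}-(\delta_o-1)^{*2}-(\delta_{o'}-1)^{*2}\big\}\,\Delta'(do)\,\Delta'(do').$$
Multiply by $\tau/2$ and apply (6.3) to each of the three squares. This defines a signed measure $\nu_Q$ of total mass zero on the marks $\Gamma_\lambda=u\gamma$ and $\Gamma_\lambda=0$, with
$$\int P_{s,\omega+\lambda}\,\nu_Q(d\lambda)=\frac\tau2\,\Delta'*\Delta'*P_{s,\omega}+o(h^d).$$
By the bound on the density of $\Delta'$, hypothesis 1 of Lemma 4 holds with a fixed $\mu_Q$ for which
$$\|\mu_Q\|\le C\tau a^2K^2\le h^\alpha,\qquad\int|\Gamma_\lambda|\,d\mu_Q\le C\tau a^2K .$$

There are at most $C(H/h)^d$ cells, so the right side of (3.1) tends to 0. By (3.2) and (6.1), under both priors,
$$E|\Gamma_\omega|\le C\tau NK\le Cc_3n\varepsilon,$$
where $C$ does not depend on $c_3$. For small $c_3$ we have $|\Gamma_\omega|\le n\varepsilon$ with probability at least $0.99$. The reduction following (5.3) gives $R^{\rm Hub}\ge cr$. □
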